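# Exact Power-Law Exponents in a Bounded Interference Model of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured retention curves are often fitted by power laws with exponents well below one. In the retroactive interference model of Georgiou, Katkov and Tsodyks, a new memory erases all stored memories that are weaker in each of $n$ valence dimensions, and the asymptotic exponent is one for every $n$. We show that this is a consequence of unlimited erasure. Let each new memory erase only a bounded number of the weaker ones, chosen uniformly at random, and let the allowed number have mean $\kappa>1$. For independent, identically distributed valences with independent continuous components, or more generally with a positive Lipschitz copula density, we prove that retention decays as $t^{-\alpha+o(1)}$ with
$$\alpha=1-\kappa^{-1/n}.$$
The number of memories stored after $T$ steps is almost surely $T^{1-\alpha+o(1)}$. We also determine, to exponential order, the lifetime of a strong memory as a function of its valence. At the critical value $\kappa=1$, the one-dimensional model forgets logarithmically and stores on average $(1+o(1))\,T/\log T$ memories.

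## Introduction

Forgetting is usually summarized by the retention curve $R(t)$, the probability that a memory is still available $t$ time units after it was formed [1]. Two of the most successful descriptions of this curve are a logarithmic decline and a power law $R(t)\propto t^{-\alpha}$ [2–4]. Fitted exponents are small, about $0.13$ for the data of Ebbinghaus [3]. The value of the exponent matters because the mean number of stored memories is the sum of $R$ over all ages. With $\alpha=1$ this sum grows only logarithmically. With $\alpha<1$ it grows as a power of the number of items presented, as Standing reported for pictures [5].

It is difficult to derive such an exponent from a mechanism without building it into the input. In the passive decay model of Kahana and Adler [6], it is set by the assumed distribution of decay rates near zero. Georgiou, Katkov and Tsodyks [7] proposed an interference model that needs no such assumption. Each memory has a valence with $n$ independent components, and it is erased by the first later memory that exceeds it in all of them. Retention is then the probability of a Pareto record [8],
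$$R(t)\sim\frac{\log^{n-1}t}{(n-1)!\,t},$$
whatever the continuous distribution of each component. The model matches recognition experiments with $n=5$. However, its asymptotic exponent is one in every dimension, and only about $\log^nT/n!$ of the first $T$ memories remain. Suitably dependent valences give smaller exponents, for example $1/n$ for the uniform distribution on a simplex [9,10], but the exponent is then a property of the input.

Another possibility is to limit the number of erasures. The rigorous results known to us concern scalar valences and rules that select an extreme victim. If a new memory erases only the weakest of the weaker memories, about $T/e$ memories remain. This was proved by Alon, Elboim and Sly, and independently by Friedgut and Kozma (see [11]). If it erases the strongest of the weaker memories, one obtains Hammersley's process, and about $2\sqrt T$ remain [12]. If it erases the $k\ge2$ strongest, one obtains the root process of Basdevant, Gerin, Gouéré and Singh [13], whose mean size is again logarithmic. All of these rules require a ranking of the stored memories.

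Here we study the bounded rule that uses only the comparison made in [7]: the victims are drawn uniformly from the memories weaker than the new one. Survival then depends on the whole content of memory, and the integral formula for $R$ used in [7] no longer applies. We nevertheless find the forgetting exponent in every dimension, for a class of valence distributions that includes all those of [7]. It depends only on the dimension and on the mean number of erasures allowed, and it takes every value in $(0,1)$. In one dimension, logarithmic forgetting appears as the critical case of the same mechanism.

## The Model

Memory is initially empty. At each step $t=1,2,\dots$ an item arrives with a valence $V_t\in\mathbb R^n$ and an erasure allowance $K_t\in\{0,1,\dots,k\}$, where $k$ is a fixed integer. The two sequences are independent and each is i.i.d. We write $\kappa=\mathbb EK_t$. A stored item $s$ is *weaker* than item $t$ if $V_s<V_t$. All inequalities between vectors hold in every coordinate.

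> If $m$ stored items are weaker than the new item $t$, a uniformly random subset of $\min(K_t,m)$ of them is erased. Item $t$ is then stored.

The model of [7] corresponds to $K_t=\infty$.

The components of the valence have continuous distributions. Since only comparisons matter, we transform each of them to a standard exponential variable. Writing $|a|=\sum_ia_i$, we assume throughout that the joint density on $(0,\infty)^n$ is
$$p(a)=e^{-|a|}f(1-e^{-a_1},\dots,1-e^{-a_n}),\qquad f\text{ positive and Lipschitz on }[0,1]^n. \tag{1}$$
The function $f$ is the copula density. Independent components give $f=1$, so (1) is no restriction when $n=1$.

Let $N(T)$ be the number of items stored after step $T$, and let $m_t(a)$ be the number stored after step $t$ with valence less than $a$. Item $s$ has *lifetime* $\zeta_s$ if it is erased at step $s+\zeta_s$. Its retention curve is $R_s(t)=\mathbb P(\zeta_s>t)$.

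A heuristic calculation shows what to expect. Take $n=1$ and suppose that the number of stored items below $a$ settles near $Ae^{\beta a}$. An item of valence $b$ is then erased at rate
$$\kappa\int_b^\infty\frac{e^{-a}\,da}{Ae^{\beta a}}=\frac{\kappa\,e^{-(1+\beta)b}}{A(1+\beta)} .$$
Such items are stored with density $A\beta e^{\beta b}$ and arrive at rate $e^{-b}$. Arrivals balance erasures when $\kappa\beta/(1+\beta)=1$. Lifetimes are then of order $e^{(1+\beta)b}$, which gives $\alpha=1/(1+\beta)=1-1/\kappa$. In $n$ dimensions, the profile $Ae^{\beta\cdot a}$ is balanced when
$$\kappa\prod_{i=1}^n\frac{\beta_i}{1+\beta_i}=1. \tag{2}$$
The symmetric solution of (2) turns out to give the retention exponent.

**Theorem 1.** *Assume (1). Let $n\ge1$, $\kappa>1$ and $\alpha=1-\kappa^{-1/n}$. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $s\ge1$ and $t\ge2$,*
$$c\,t^{-\alpha-\varepsilon}\ \le\ R_s(t)\ \le\ C\,t^{-\alpha}(\log t)^{n-1+\alpha}.$$
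*Moreover, $\log N(T)/\log T\to\kappa^{-1/n}$ almost surely.*

For example, two erasures per item give $\alpha=1/2$ for $n=1$ and $\alpha\approx0.13$ for $n=5$. In the second case $T^{0.87\ldots+o(1)}$ memories are stored, compared with about $\log^5T/120$ in [7].

For $n\ge2$, equation (2) has a surface of solutions. The next theorem shows that different regions of valence space select different ones. For $v\in(0,\infty)^n$ define
$$\Psi(v)=\min\Big\{\beta\cdot v:\ \beta\in(0,\infty)^n,\ \kappa\prod_i\frac{\beta_i}{1+\beta_i}\ge1\Big\},\qquad \Phi(v)=|v|+\Psi(v).$$
For $\kappa>1$ we have $0<\Psi(v)<\infty$.

**Theorem 2.** *Assume (1). Let $\kappa>1$ and $v\in(0,\infty)^n$, and condition on $V_s=Lv$. As $L\to\infty$, uniformly in $s$,*
$$\frac{\log\zeta_s}{L}\to\Phi(v)\ \text{ in probability},\qquad \frac{\log\mathbb E[\zeta_s\mid V_s=Lv]}{L}\to\Phi(v).$$

The term $|v|$ accounts for the wait until a stronger item arrives, and it is the only term when erasure is unlimited. The term $\Psi(v)$ is the protection provided by other memories that can be erased instead. For $n=2$ the minimization gives
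$$\Psi(v)=\frac{v_1+v_2+2\sqrt{\kappa v_1v_2}}{\kappa-1},$$
which coincides with the shape function of last passage percolation with geometric weights of parameter $1/\kappa$ [14].

As $\kappa$ decreases to one, the exponent $\alpha$ tends to zero. In one dimension we can identify the law at $\kappa=1$. This case includes the parameter-free rule in which each new item erases one random weaker item, if there is one.

**Theorem 3.** *Let $n=1$ and $\kappa=1$. As $T\to\infty$,*
$$\mathbb EN(T)\sim\frac T{\log T},\qquad R_T(\lfloor T^x\rfloor)\to1-x\quad\text{for each }x\in(0,1).$$

Thus an item acquired at time $T$ has the logarithmic retention curve $1-\log t/\log T$ at lags $t=T^x$.

## Discussion

Interference alone can produce any asymptotic forgetting exponent between zero and one, without passive decay, consolidation or a record of the age of a memory. Under assumption (1) the exponent is unaffected by correlations between valence components, and it depends on the distribution of the allowance only through its mean. The exponent of [7] is recovered as $\kappa\to\infty$. Since $n$ and $\kappa$ enter only through $\kappa^{1/n}$, a measured exponent cannot by itself determine the dimension.

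Bounded and unlimited interference also differ in a way that could be tested. In [7], the fate of a memory is independent of what was stored before it. Under the bounded rule, earlier memories absorb erasures, so retention is nondecreasing in list position (see Methods).

The results are asymptotic, and we have not fitted the model to data. The agreement between $1-2^{-1/5}$ and the exponent reported in [3] shows only that small parameter values give realistic exponents. We have not determined the exact correction to $t^{-\alpha}$, treated unbounded allowances, or found the analogue of Theorem 3 for $n\ge2$.

## Methods

### Notation

The constants $c,C>0$ may change from line to line. They depend on the model and on previously fixed parameters, but never on $s,t,T$ or $L$. We write $\mathbf 1=(1,\dots,1)$. By (1), $ce^{-|a|}\le p(a)\le Ce^{-|a|}$. Since $\log f$ is Lipschitz, there is also $c_0\ge0$ such that, for $u\ge0$,
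$$\exp\Big(-\sum_i(1+c_0e^{-b_i})u_i\Big)\le\frac{p(b+u)}{p(b)}\le\exp\Big(-|u|+c_0\sum_ie^{-b_i}\Big). \tag{3}$$

### Monotone coupling

Give each pair $s<t$ an independent uniform mark. At step $t$, erase the $K_t$ weaker items whose marks with $t$ are smallest, or all weaker items if there are fewer. This realizes the model. The following is a standard type of coupling [15], and [11] uses a similar lemma for its rule.

**Lemma 1.** *Run two copies of the model with the same valences, allowances and marks. If the memory of the first is contained in that of the second at some time, this remains true at all later times.*

*Proof.* Suppose an item present in both copies is erased in the second at step $t$. It is weaker than $t$, and fewer than $K_t$ weaker items of the second copy have smaller marks. The same then holds in the first copy, so it is erased there too. ∎

A copy that is emptied after step 1 is the original process delayed by one step. Lemma 1 therefore gives:
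$$\mathbb P(\zeta_s>t\mid V_s=b)\ \text{ is nondecreasing in } s. \tag{4}$$

### Outline of the proofs

Appendix A shows that a slightly modified balance equation bounds all correlation functions of the process from above. Appendix B obtains a matching lower bound on the number of stored items by a drift argument for negative moments. Appendix C deduces Theorems 1 and 2, and Appendix D proves Theorem 3.

## Appendix A. Comparison with the Balance Equation

Define the correlation functions by $F_0^t=1$ and
$$F_j^t(b_1,\dots,b_j)=\sum_{\substack{s_1,\dots,s_j\le t\\ \text{distinct}}}\mathbb P\big(s_1,\dots,s_j\text{ are stored after step }t\ \big|\ V_{s_i}=b_i\text{ for all }i\big).$$
In this definition and in Lemma 2, each $b_i$ is a valence vector. Conditioning means prescribing these valences and sampling everything else, so $F_j^t$ is defined at every point. The integral of $F_j^t\prod_ip(b_i)$ over $\Omega^j$ is the $j$th factorial moment of the number of stored items with valence in $\Omega$. By (4),
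$$F_1^{s+u}(b)\ge\sum_{i=0}^u\mathbb P(\zeta_{s+u-i}>i\mid V_{s+u-i}=b)\ge\mathbb E[\min(\zeta_s,u+1)\mid V_s=b]. \tag{5}$$

The next lemma holds for every $\kappa$ and every valence density $p$.

**Lemma 2.** *Let $\Lambda>1$ and $B=(k+1)/\log\Lambda$. Let $w_0\le w_1\le\cdots$ be positive measurable functions for which $\int_{x<a}w_tp$ is finite for all $a$. Suppose that for all $t$ and $b$,*
$$w_{t+1}(b)-w_t(b)+w_t(b)h_t(b)\ge\Lambda,\qquad h_t(b):=\kappa\int_{a>b}\frac{p(a)\,da}{B+\int_{x<a}w_t(x)p(x)\,dx}. \tag{6}$$
*Then, for all $j$ and $t$,*
$$F_j^t(b_1,\dots,b_j)\le G_j^t(b_1,\dots,b_j):=\Lambda^{j(j-1)/2}\prod_{i=1}^jw_t(b_i).$$

*Proof.* We use induction on $t$, for all $j$ simultaneously. The cases $t=0$ and $j=0$ are trivial. Fix $j\ge1$ and $\mathbf b=(b_1,\dots,b_j)$. Write $F=F_j^t(\mathbf b)$, and let $\mathbf b_{-i}$ denote $\mathbf b$ without $b_i$.

In the sum defining $F_j^{t+1}(\mathbf b)$, the tuples containing $t+1$ contribute at most $\sum_iF^t_{j-1}(\mathbf b_{-i})$.

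For each remaining tuple, call its items *tagged*. Take the conditional law of the history up to step $t$, restricted to the event that all tagged items are stored. Let $\mu$ be the sum of these measures on the disjoint union over tuples. Its total mass is $F$. If $m'(a)$ counts the untagged stored items below $a$, then
$$\int m'(a)\,d\mu=H(a):=\int_{x<a}F^t_{j+1}(\mathbf b,x)p(x)\,dx.$$

Suppose the next item has valence $a$ and allowance $K$, and that $\nu\ge1$ tagged items are below $a$. Put $m=m'(a)+\nu$. The probability that no tagged item is erased is at most $(1-\nu/m)^K\le(1+K\nu/m)^{-1}$. Some tagged item is therefore erased with probability at least
$$\frac{K\nu}{m+K\nu}\ge\frac{K\nu}{m'(a)+(k+1)j}.$$
Average over $K$ and $a$, and apply the Cauchy–Schwarz inequality with respect to $\mu$. This gives
$$F_j^{t+1}(\mathbf b)\le\sum_iF_{j-1}^t(\mathbf b_{-i})+F-\kappa\sum_i\int_{a>b_i}\frac{F^2\,p(a)\,da}{H(a)+(k+1)jF}, \tag{7}$$
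where the last term is zero if $F=0$.

The right side of (7) is nondecreasing in $F_{j-1}^t$ and in $H$. It is also nondecreasing in $F$, because $F^2/(H+(k+1)jF)$ has derivative at most $1/((k+1)j)$ and $\kappa\le k$. We may therefore replace every correlation function on the right by its inductive bound. Using $(k+1)j\le B\Lambda^j$ and then (6), we obtain
$$F_j^{t+1}\le G_j^t\Big[1+\Lambda^{-j}\sum_i\frac{\Lambda-w_t(b_i)h_t(b_i)}{w_t(b_i)}\Big]\le G_j^t\Big[1+\sum_i\frac{w_{t+1}(b_i)-w_t(b_i)}{w_t(b_i)}\Big]\le G_j^{t+1}.$$
The last two steps use $w_{t+1}\ge w_t$. ∎

**Corollary 3.** *Suppose that $\beta\in(0,\infty)^n$ satisfies $\Lambda:=\kappa\prod_i\beta_i/(1+\beta_i)>1$. Then Lemma 2 applies with a time-independent function*
$$w(b)\le\frac{C}{\log\Lambda}\,e^{|b|+\beta\cdot b},$$
*where $C$ is uniform over bounded sets of $\beta$. In particular, $\mathbb E[\zeta_s\mid V_s=b]\le w(b)$ for all $s$.*

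*Proof.* Put $\sigma_i(x)=\beta_i(1+c_0e^{-x})$ for $x\ge0$, and $\sigma_i(x)=\sigma_i(0)$ for $x<0$. Define
$$g_i(x)=\exp\int_0^x\sigma_i,\qquad M_i(x)=\int_{-\infty}^xg_i=\frac1{\sigma_i(0)}+\int_0^xg_i .$$
Since $\log g_i$ is concave, it lies below its tangent at $x$. Hence
$$M_i(x+u)\le g_i(x)e^{\sigma_i(x)u}/\sigma_i(x).$$
Set $w(b)=B\prod_i\big(\sigma_i(0)g_i(b_i)\big)/p(b)$, which obeys the stated bound. Expanding the product of the $M_i$ shows that
$$B+\int_{x<a}wp\le B\prod_i\sigma_i(0)M_i(a_i).$$
Together with the lower bound in (3), this yields
$$w(b)h(b)\ge\kappa\prod_i\frac{\sigma_i(b_i)}{1+c_0e^{-b_i}+\sigma_i(b_i)}=\Lambda .$$
This is (6). The bound on the mean lifetime follows from (5) as $u\to\infty$. ∎

## Appendix B. Growth of the Number of Stored Memories

The balance equation is accurate only where many items are stored. We first show that a large region is very unlikely to be almost empty.

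**Lemma 4.** *For all $A,D>0$ there is $C$ such that $\mathbb P(m_t(x\mathbf 1)<A)\le Ce^{-Dx}$ whenever $x\ge0$ and $t\ge e^{x/2}$.*

*Proof.* Number the last $u=\lfloor e^{x/2}\rfloor$ items from the most recent backwards. Let $Y_i$ be the smallest valence component of the $i$th item, and define its *rank* as $1+\#\{i'<i:Y_{i'}>Y_i\}$. The ranks are independent, and the $i$th is uniform on $\{1,\dots,i\}$ [16]. Let $U_r$ count the items of rank at most $r$, so that $U_0=0$. An item can be erased only by a more recent item with larger $Y$, and such an item has strictly smaller rank.

Fix an integer $J\ge4D$. The probability that at least $J$ of the $u$ items have a component $\ge x$ is at most $(une^{-x})^J\le Ce^{-Jx/2}$. Outside this event, $m_t(x\mathbf 1)<A$ implies that fewer than $A+J$ of the $u$ items are stored. Each item erases at most $k$ others, so
$$U_r\le A+J+kU_{r-1}\quad\text{for all }r\ge1.$$
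Hence $U_J\le A'$ for a constant $A'$.

On the other hand, $U_J$ is a sum of independent indicators with mean $\sum_{i\le u}\min(1,J/i)\ge Jx/2-C$. Therefore
$$\mathbb P(U_J\le A')\le2^{A'}\,\mathbb E\,2^{-U_J}\le2^{A'}e^{-\mathbb EU_J/2}\le Ce^{-Jx/4}.\qquad∎$$

**Proposition 5.** *Let $\kappa>1$, $v\in(0,\infty)^n$, $0<\gamma'<\Psi(v)$ and $D>0$. For all sufficiently large $L$ and all $t\ge e^{\Phi(v)L}$,*
$$\mathbb P\big(m_t(Lv)<e^{\gamma'L}\big)\le e^{-DL}.$$

*Proof.* We divide valence space into cells and construct a profile of cell counts at which arrivals exceed erasures. We then show that shortfalls from this profile shrink. All parameters below are fixed independently of $L$.

**Step 1: parameters.** Fix $\gamma\in(\gamma',\Psi(v))$. By the definition of $\Psi$, we have $\kappa\prod_i\beta_i/(1+\beta_i)<1$ on the compact set $\mathcal B=\{\beta\ge0:\beta\cdot v\le\gamma\}$. Choose $\eta,\varepsilon\in(0,1/5)$ such that $\gamma+\eta|v|<\Psi(v)$ and
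$$\kappa e^{2\eta}\prod_i\Big(\frac{\beta_i}{1+\beta_i}+\eta\Big)\le1-5\varepsilon\qquad(\beta\in\mathcal B). \tag{8}$$

For $\delta>0$, an integer $W\ge1$ and $0\le q\le\gamma/\min_iv_i$, put
$$S(q)=\sum_{u=0}^\infty\frac{e^{-\delta u}}{\sum_{y=-W}^{\min(u-1,W)}e^{\delta qy}},\qquad S^-(q)=\sum_{u=0}^\infty\frac{e^{-\delta u}}{\sum_{y=-W}^{-1}e^{\delta qy}}.$$
As $W\to\infty$, $S(q)$ decreases to $(e^{\delta q}-1)/(1-e^{-\delta(1+q)})$, uniformly in $q$ by Dini's theorem. As $\delta\to0$, this limit tends uniformly to $q/(1+q)$. Also, $S^-(0)=1/(W(1-e^{-\delta}))$. We can therefore fix $\delta$, and then $W$, such that
$$S(q)\le\frac q{1+q}+\eta\ \text{ for all these }q,\qquad S^-(0)<\eta. \tag{9}$$

**Step 2: the profile.** For $z\in\mathbb Z_{\ge0}^n$, let $Q_z=\delta z+(0,\delta]^n$, $\lambda_z=\mathbb P(V_1\in Q_z)$ and $z_*=\min_iz_i$. Put
$$Z=\{z\in\mathbb Z_{\ge0}^n:\delta z\le(1+\eta)Lv\},\qquad \mathcal N(z)=\{y\in Z:\|y-z\|_\infty\le W\}.$$
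Then $\#Z\le CL^n$ and $\#\mathcal N(z)\le W':=(2W+1)^n$. Define
$$\varphi(a)=-\frac\gamma\theta\log\Big(e^{-\theta L}+\sum_ie^{-\theta a_i/v_i}\Big),\qquad \ell_z=e^{\varphi(\delta z)}.$$
The function $\varphi$ is a smoothed minimum:
$$0\le\gamma\min\big(L,\min_ia_i/v_i\big)-\varphi(a)\le(\gamma/\theta)\log(n+1). \tag{10}$$
Its gradient lies in $\mathcal B$, and its second derivatives are $O(\theta)$ uniformly in $a$ and $L$. Fix $\theta>0$ so small that, with $\beta=\nabla\varphi(\delta z)$,
$$\ell_y/\ell_z\ge e^{\delta\beta\cdot(y-z)-\eta}\qquad(y\in\mathcal N(z)).$$
By (3), we can fix $z_0>W$ such that $\lambda_{z+u}/\lambda_z\le e^{\eta-\delta|u|}$ whenever $z_*\ge z_0$ and $u\ge0$.

We claim that for large $L$ and all $z\in Z$ with $z_*\ge z_0$,
$$\kappa\sum_{u\ge0}\frac{\lambda_{z+u}}{\lambda_z}\cdot\frac{\ell_z}{\sum_{y\in\mathcal N(z),\,y<z+u}\ell_y}\le1-5\varepsilon. \tag{11}$$
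By the last two estimates, the left side is at most $\kappa e^{2\eta}$ times a product of $n$ one-dimensional sums. If $\delta(z_i+W)\le(1+\eta)Lv_i$, the $i$th factor is $S(\beta_i)$. Otherwise it is at most $S^-(\beta_i)$. In that case $\beta_i\le Ce^{-\theta\eta L}$, so the factor is less than $\eta$ for large $L$. Now (8) and (9) give (11).

**Step 3: the drift.** Let $X_z$ be the current number of stored items in $Q_z$. Let $\lambda_zd_z$ be the conditional expected number of them erased at the next step.

Only an item arriving in a cell $Q_{z+u}$ with $u\ge0$ can erase an item of $Q_z$. Such an arrival is stronger than every item in the cells $y<z+u$. Hence
$$d_z\le\kappa\sum_{u\ge0}\frac{\lambda_{z+u}}{\lambda_z}\min\Big(1,\frac{X_z}{\sum_{y<z+u}X_y}\Big)\le D_0 \tag{12}$$
for a constant $D_0$. The minimum is read as 1 when the denominator vanishes.

Fix $r$ so large that
$$\varepsilon r\ge1,\qquad(2D_0+1)W'(1+\varepsilon)^{-r}\le\varepsilon,\qquad r(\gamma-\gamma')>D+\Phi(v).$$
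Then fix $A>k$ such that $(1+\xi/A)^{-r-1}\in[1-\varepsilon,1+\varepsilon]$ for all $\xi\in[-k,1]$. Define the shortfalls and the potential by
$$x_z=\frac{\ell_z}{X_z+A},\qquad\Gamma=\sum_{z\in Z}\frac{\ell_z}{\lambda_z}x_z^r .$$
In one step, a cell gains one item with probability $\lambda_z$ and loses at most $k$ items. The mean value theorem applied to $(X_z+A)^{-r}$ gives
$$\mathbb E[\Delta\Gamma\mid\text{current state}]\le r\sum_{z\in Z}x_z^{r+1}\big[(1+\varepsilon)d_z-(1-\varepsilon)\big]. \tag{13}$$

Call a cell $z\in Z$ *regular* at time $t$ if

- (i) $z_*\ge z_0$;
- (ii) $x_y\le(1+\varepsilon)x_z$ for every $y\in\mathcal N(z)$;
- (iii) $m_t(\delta(z_*-W)\mathbf 1)\ge AW'$.

The items counted in (iii) lie in cells $y<z$ outside $\mathcal N(z)$. For a regular cell and any $u\ge0$, it follows that
$$\sum_{y<z+u}X_y\ \ge\sum_{y\in\mathcal N(z),\,y<z+u}(X_y+A)\ \ge\ \frac1{(1+\varepsilon)x_z}\sum_{y\in\mathcal N(z),\,y<z+u}\ell_y .$$
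Since $X_z\le\ell_z/x_z$, (11) and (12) imply $d_z\le(1+\varepsilon)(1-5\varepsilon)$. The bracket in (13) is thus at most $-2\varepsilon$ for a regular cell. For every cell it is at most
$$-2\varepsilon+(2D_0+1)\,1_{\{z\text{ is not regular}\}}.$$

It remains to bound the sum of $x_z^{r+1}$ over irregular cells. Each cell that violates (ii) can be charged to a neighbor with a larger shortfall. Together these cells contribute at most $W'(1+\varepsilon)^{-r}\sum_{y\in Z}x_y^{r+1}$.

For the other irregular cells we use $x_z\le\ell_z\le e^{Cz_*}$, which follows from (10). A cell that violates (i) contributes $O(1)$. For a cell that satisfies (i), apply Lemma 4 with a sufficiently large exponent. This is allowed for $t\ge e^{|v|L}$, since $\delta z_*\le2|v|L$. It shows that the expectation of $x_z^{r+1}$ on the event that (iii) fails is also $O(1)$.

Let $\tau=\max_{z\in Z}\ell_z/\lambda_z$. By the choice of $r$ and the inequality $x^{r+1}\ge x^r-1$, we obtain for $t\ge e^{|v|L}$
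$$\mathbb E\Gamma_{t+1}-\mathbb E\Gamma_t\le-\varepsilon r\,\mathbb E\sum_{z\in Z}x_z^{r+1}+CL^n\le-\frac{\mathbb E\Gamma_t}\tau+CL^n. \tag{14}$$

**Step 4: conclusion.** For large $L$ we have $1\le\tau\le Ce^{(\gamma+(1+\eta)|v|)L}$, and $\gamma+(1+\eta)|v|<\Phi(v)$. Also, $\Gamma\le e^{CL}$ in every state. If $t\ge e^{\Phi(v)L}$ and $L$ is large, then (14) has applied for at least $\tau L^2$ steps. Hence
$$\mathbb E\Gamma_t\le e^{CL-L^2}+C\tau L^n\le e^{\Phi(v)L}.$$

Consider the cell with $z_i=\lfloor Lv_i/\delta\rfloor-2$. It lies below $Lv$, and (10) gives $\ell_z\ge ce^{\gamma L}\ge1$. Thus $\mathbb Ex_z^r\le e^{\Phi(v)L}$. If $m_t(Lv)<e^{\gamma'L}$, then $x_z\ge ce^{(\gamma-\gamma')L}$. Markov's inequality and the choice of $r$ complete the proof. ∎

## Appendix C. Retention Function and Lifetimes

**Proof of Theorem 2.** The minimum defining $\Psi(v)$ is approached by vectors $\beta$ that satisfy the constraint strictly. Corollary 3 therefore gives
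$$\sup_s\mathbb E[\zeta_s\mid V_s=Lv]\le e^{(\Phi(v)+o(1))L}.$$
Markov's inequality gives the corresponding upper bound in probability.

For the lower bounds it suffices, by (4), to take $s=1$. Write $\Phi=\Phi(v)$ and fix $0<\gamma<\Psi(v)$. Applying Proposition 5 with $(\log t)/\Phi$ in place of $L$ yields
$$\mathbb E\frac1{1+m_t(Lv)}\le C(1+t)^{-\gamma/\Phi}\qquad(0\le t\le e^{\Phi L}).$$

Let item 1 have any valence $b\ge Lv$. It can be erased at step $t+2$ only if $V_{t+2}>b$, which has probability at most $Ce^{-|v|L}$. The arriving item is then also stronger than every stored item below $Lv$. By Lemma 1, the number of these is at least their number in the copy emptied after step 1. The latter is independent of $V_1$ and distributed as $m_t(Lv)$. Summing over steps, we get for integers $1\le u\le e^{\Phi L}$
$$\mathbb P(\zeta_1\le u\mid V_1=b)\le Ce^{-|v|L}\sum_{t<u}\mathbb E\frac{\kappa}{1+m_t(Lv)}\le Ce^{-|v|L}u^{1-\gamma/\Phi}.$$

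As $\gamma$ increases to $\Psi(v)$, the exponent $1-\gamma/\Phi$ tends to $|v|/\Phi$. For every $\varepsilon\in(0,\Phi)$, it follows that
$$\sup_{b\ge Lv}\mathbb P\big(\zeta_1\le e^{(\Phi-\varepsilon)L}\ \big|\ V_1=b\big)\to0. \tag{15}$$
This gives both lower bounds. ∎

**Proof of Theorem 1.** Let $\beta_*=1/\alpha-1$, so that $\kappa(\beta_*/(1+\beta_*))^n=1$. The function $\log(q/(1+q))$ is increasing and concave. By Jensen's inequality, every $\beta$ allowed in the definition of $\Psi$ has $|\beta|\ge n\beta_*$. Hence $\Psi(\mathbf 1)=n\beta_*$ and $\Phi(\mathbf 1)=n/\alpha$.

*Lower bounds.* Use (15) with $v=\mathbf 1$ and $L=\log t/(n/\alpha-\varepsilon)$. For large $t$,
$$R_s(t)\ge R_1(t)\ge\tfrac12\mathbb P(V_1>L\mathbf 1)\ge c\,t^{-n/(n/\alpha-\varepsilon)}.$$
Since $\varepsilon$ is arbitrary and $R_1$ is nonincreasing, this proves the lower bound on retention.

Next apply Proposition 5 with $v=\mathbf 1$, $L=\alpha\log T/n$ and $D=2n/\alpha$. Since $\alpha\beta_*=1-\alpha$, it gives $\mathbb P(N(T)<T^{1-\alpha-\varepsilon})\le T^{-2}$ for large $T$. The Borel–Cantelli lemma yields the almost sure lower bound.

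*Upper bounds.* Given $b$, apply Corollary 3 with all $\beta_i$ equal to $\beta_*+1/(1+|b|)$. Then $\log\Lambda\ge c/(1+|b|)$, and so
$$\mathbb E[\zeta_s\mid V_s=b]\le C(1+|b|)e^{|b|/\alpha}.$$
The density of $|V_s|$ is at most $Cx^{n-1}e^{-x}$. Markov's inequality gives
$$R_s(t)\le C\int_0^\infty x^{n-1}e^{-x}\min\Big(1,\frac{(1+x)e^{x/\alpha}}t\Big)dx.$$
Splitting the integral at $x=\alpha\log(t/\log t)$ bounds each part by $Ct^{-\alpha}(\log t)^{n-1+\alpha}$.

Finally, apply Corollary 3 with all $\beta_i$ equal to a fixed $q>\beta_*$. By Lemma 2, the number of stored items with $|V|\le\alpha\log T$ has $j$th factorial moment at most $C_j(T^{\alpha q}\log^nT)^j$. The number of arrivals up to time $T$ with $|V|>\alpha\log T$ is binomial with mean at most $CT^{1-\alpha}\log^nT$. Taking $q$ close to $\beta_*$, we obtain
$$\mathbb EN(T)^j\le C_{j,\varepsilon}T^{j(1-\alpha+\varepsilon)}$$
for all $j$ and $\varepsilon>0$. For $j\ge2/\varepsilon$ this gives $\mathbb P(N(T)>T^{1-\alpha+2\varepsilon})\le CT^{-2}$, and the Borel–Cantelli lemma completes the proof. ∎

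## Appendix D. Logarithmic Forgetting

We prove Theorem 3. Here $n=1$ and $\kappa=1$. We take valences uniform on $(0,1)$ and write $L=\log T$.

**Upper bounds.** Fix a small $\varepsilon>0$. Define $\gamma$ by $(1-\varepsilon)^\gamma=T^{-(1-\varepsilon)}$, so that $\varepsilon\gamma=(1+O(\varepsilon))L$. Put
$$\Lambda=1+1/\gamma,\qquad g(y)=1-\varepsilon(1-y),\qquad w_t(y)=\Lambda(t+\varepsilon T)g(y)^\gamma .$$
The constant $B$ of Lemma 2 is $O_\varepsilon(L)$. For large $T$ it is smaller than $Tg(0)^{\gamma+1}/\gamma=(1-\varepsilon)T^\varepsilon/\gamma$. Consequently,
$$B+\int_0^aw_t\le\frac{(t+\varepsilon T)g(a)^{\gamma+1}}{\varepsilon\gamma},\qquad h_t(y)\ge\frac{g(y)^{-\gamma}-1}{t+\varepsilon T}.$$
Thus $w_th_t\ge\Lambda(1-g^\gamma)$. Since $w_{t+1}-w_t=\Lambda g^\gamma$, condition (6) holds.

Lemma 2 gives $\mathbb EN(T)\le\int_0^1w_T\le(1+\varepsilon)T/(\varepsilon\gamma)$. It also gives $F_1^t(y)\le CTe^{-\varepsilon\gamma(1-y)}$ for $t\le2T$. As $\varepsilon$ is arbitrary,
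$$\mathbb EN(T)\le(1+o(1))\frac TL,\qquad\max_{t\le2T}F_1^t(y)\le T^{y+o(1)}. \tag{16}$$
By (5), $\mathbb P(\zeta_T>\lfloor T^x\rfloor\mid V_T=y)\to0$ for every $y<x$. Hence $\limsup R_T(\lfloor T^x\rfloor)\le1-x$.

**Number of stored items.** For $y<a$, put $\rho_t(y,a)=m_t(y)/m_t(a)$, with $0/0=1$. An arrival of valence $a$ adds one item above $y$ and erases on average at most $1-\rho_t(y,a)$ such items. Arrivals below $y$ do not affect the items above $y$. Summing over time and integrating over $y$ gives
$$\sum_{t<T}\mathbb EI_t\le\mathbb EN(T),\qquad I_t:=\iint_{0<y<a<1}\rho_t(y,a)\,dy\,da. \tag{17}$$

We bound $I_t$ from below for every state with $t<T$. Let $\psi(y)=\log\max(m_t(y),L^{-2})$ and $\delta=L^{-1/3}$. The function $\psi$ is nondecreasing, and
$$\rho_t(y,a)\ge e^{\psi(y)-\psi(a)}-L^{-2}.$$

Consider an interval $[y_1,y_1+\lambda]$ of fixed length on which $\psi$ increases by at most $\Delta$, where $\Delta\ge\delta L$. For $0<u<\delta$, the integral of $\psi(y+u)-\psi(y)$ over $[y_1,y_1+\lambda-\delta]$ is at most $u\Delta$. By Jensen's inequality, the integral of $e^{\psi(y)-\psi(a)}$ over pairs $y<a$ in the interval is at least
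$$\int_0^\delta(\lambda-\delta)e^{-u\Delta/(\lambda-\delta)}du=(1-o(1))\frac{\lambda^2}\Delta .$$
The error is uniform, because $\delta\Delta\ge L^{1/3}$.

Now fix $y\in(0,1)$ and set $\xi_t=L^{-1}\log\max(m_t(y),1)\in[0,1]$. For large $T$, we may take $\Delta=(\xi_t+\delta)L$ on $[0,y]$ and $\Delta=(1-\xi_t+\delta)L$ on $[y,1]$. Uniformly over states, this gives
$$LI_t\ge(1-o(1))\Big[\frac{y^2}{\xi_t+\delta}+\frac{(1-y)^2}{1-\xi_t+\delta}\Big]-\frac1L\ge1+4(\xi_t-y)^2-o(1).$$
The second step uses the identity
$$\frac{y^2}q+\frac{(1-y)^2}{1-q}=1+\frac{(q-y)^2}{q(1-q)}\qquad\text{with}\quad q=\frac{\xi_t+\delta}{1+2\delta}.$$
Combining this bound with (16) and (17), we obtain
$$\mathbb EN(T)\sim\frac TL,\qquad\frac1T\sum_{t<T}\mathbb E(\xi_t-y)^2\to0. \tag{18}$$

**Lower bound on retention.** Fix $y\in(x,1)$ and let $u=\lfloor T^x\rfloor$. At step $t+1$, at most $u$ stored items have age at most $u$. An arrival that can erase an item above $y$ has at least $m_t(y)$ weaker items to choose from. Given the state, the expected number of erased items with valence above $y$ and age at most $u$ is therefore at most $\min(1,u/m_t(y))$. By (18),
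$$\sum_{s\le T-u}\mathbb P(V_s>y,\ \zeta_s\le u)\le\sum_{t<T}\mathbb E\min\Big(1,\frac u{m_t(y)}\Big)=o(T).$$
By (4), each term on the left is at least $\mathbb P(V_T>y,\ \zeta_T\le u)$, so this probability tends to zero. Hence $\liminf R_T(u)\ge1-y$. Letting $y$ decrease to $x$ completes the proof. ∎
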